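\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\RFF}{\mathrm{RFF}}

\begin{document}

\title{A Short Proof of Variance Reduction for Stochastic Fully Symmetric Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short proof of the variance theorem of Liu, Huang, Chen and Suykens, which compares their stochastic fully symmetric quadrature rule with random Fourier features for the Gaussian kernel. The rule differs from its integrand by a multiple of $\|\w\|_2^2-d$, and under a Gaussian expectation, multiplication by this polynomial can be replaced by the Laplacian. One application of this classical identity to a difference of two squares gives the exact variance formula. We also obtain a necessary and sufficient condition for strict variance reduction, which corrects a degenerate case of the original statement, and show that it holds up to the sharp dimension-free radius $\sqrt{2\ln 2}$.
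\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{K}{ernel} machines become affordable on large datasets when the kernel is replaced by an inner product of explicit features. Random Fourier features (RFF) \cite{rahimi} do this by Monte Carlo integration, so their accuracy is governed by a variance.

Formally, let $k(\bm x,\bm y)=\exp(-\|\bm x-\bm y\|_2^2/(2\sigma^2))$ on $\mathbb{R}^d$, and put $\bm z:=(\bm x-\bm y)/\sigma$ and $z:=\|\bm z\|_2$. For $\w\sim\mathcal N(\bm 0,\bm I_d)$, the Gaussian characteristic function gives the representation
\begin{equation}\label{kernel}
k(\bm x,\bm y)=e^{-z^2/2}=\E[f(\w)]\,,\qquad f(\w)=\cos(\w^\top\bm z)\,.
\end{equation}
RFF averages $f$ over $D$ independent samples. Liu, Huang, Chen and Suykens \cite{liu} average a corrected integrand $R$, built from a quadrature rule with random weights, and call the result the stochastic fully symmetric rule (S-FS). Their main theorem \cite[Theorem~2]{liu} is an exact formula for the difference of the two variances, together with a condition for it to be negative.

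This formula follows from one line of calculation. With $H(\w):=\|\w\|_2^2-d$, the definition of S-FS reduces to $R=f+\frac cd H$ for a constant $c$. Integration by parts gives $\E[Hg]=\E[\Delta g]$, where $\Delta$ is the Laplacian in $\w$. Hence
\begin{equation*}
\V[R]-\V[f]=\E[R^2-f^2]=\frac cd\,\E[H(R+f)]=\frac cd\,\E[\Delta(R+f)]=\frac{2c}{d}\big(c+\E[\Delta f]\big)\,,
\end{equation*}
and the cosine in Eq.~\eqref{kernel} satisfies $\Delta f=-z^2f$. The contributions of this paper are as follows.
\begin{itemize}
\item We prove the variance formula in this way for every dimension, sample size and generator, and determine exactly when the reduction is strict; see Section~\ref{sec:stat}.
\item We show that the variance is reduced whenever $0<z\le\sqrt{2\ln2}$, in every dimension. Such radii were computed numerically in \cite{liu} for eight values of $d$; see Section~\ref{sec:cond}.
\item For completeness, we give a direct proof of the remaining theorem of \cite{liu}, on spherical rules; see Section~\ref{sec:ssr}. The variance analysis does not use it.
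\end{itemize}

\section{Related Works and Preliminaries}

This section identifies the origins of the tools we use and then recalls the two rules under study.

\subsection{Related Works}

Among sampling methods, the variance of RFF is computed in \cite{sutherland,yu}, and we repeat that calculation to stay self-contained. Moment matching \cite{shen} lowers the error by standardizing the samples. Eguchi \cite{eguchi} observes that, to first order in the large-sample limit, this removes the component of $f$ along the Gaussian covariance score. The polynomial $H$ is a multiple of the trace of that score.

Quadrature methods for kernels include sparse grids \cite{dao} and stochastic spherical-radial (SSR) rules \cite{genzmonahan,munkhoeva}. S-FS combines the fully symmetric rules of Genz and Keister \cite{genzkeister} with a control variate. The only earlier proof of its variance formula that we know is that of \cite[Appendix~B.2]{liu}.

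The tools below are classical. The identity $\E[Hg]=\E[\Delta g]$ is a second-order form of Stein's identity \cite{stein}. The polynomial $H$ is one of the quadratic zero-variance control variates of \cite{assaraf,mira}, taken for a Gaussian target. Our contribution is to recognize S-FS as this control variate and to derive its variance from that fact.

\subsection{Preliminaries: Fully Symmetric Rules}

Fix integers $d,D\ge1$ and a generator $\lambda>0$. In \cite{liu} the generator is written $\lambda_1$ and is usually $\sqrt3$. For $f:\mathbb{R}^d\to\mathbb{R}$, put $S(f):=\sum_{j=1}^d[f(\lambda\bm e_j)+f(-\lambda\bm e_j)]$, where $\bm e_1,\dots,\bm e_d$ is the standard basis.

\begin{definition}
(Third-degree rules \cite{genzkeister,liu}) The deterministic fully symmetric rule (D-FS) and its version with random weights are
\begin{align}
Q(f)&:=\Big(1-\frac{d}{\lambda^2}\Big)f(\bm 0)+\frac{1}{2\lambda^2}S(f)\,,\label{Q}\\
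M(f,\w)&:=\Big(1-\frac{\|\w\|_2^2}{\lambda^2}\Big)f(\bm 0)+\frac{\|\w\|_2^2}{2d\lambda^2}S(f)\,.\label{M}
\end{align}
Let $R(\w):=Q(f)+f(\w)-M(f,\w)$. For independent $\w_1,\dots,\w_D\sim\mathcal N(\bm 0,\bm I_d)$, the S-FS and RFF estimators are
\begin{equation*}
\bar R:=\frac1D\sum_{i=1}^D R(\w_i)\,,\qquad \RFF:=\frac1D\sum_{i=1}^D f(\w_i)\,.
\end{equation*}
\end{definition}
In the notation of \cite{liu}, $Q$, $M$, $R$ and $\bar R$ are $Q^{(1,d)}$, $M^{(1,d)}$, $R_1$ and $\bar R_1$.

\medskip
\noindent{\bf Difference from the previous proof:} The proof in \cite{liu} expands $\E[(Q+f-M)^2]$. It evaluates $\E[M^2]$ term by term from chi-square moments. It evaluates $\E[fM]$ through a separate lemma on $\E[\|\w\|_2^2\cos(\w^\top\bm z)]$, proved by an angle-addition formula and complex Gaussian integrals. It then eliminates $S(f)$ and collects terms. We eliminate $S(f)$ before taking any expectation, and we factor $R^2-f^2$ instead of expanding it. Neither $\E[M^2]$ nor $\E[fM]$ is then needed. We also avoid computing $\V[H]$ and $\operatorname{Cov}(f,H)$ separately, as the usual control variate formula would require.

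\section{Stochastic Rules and Their Properties}

\subsection{Reformulation of the Stochastic Rule}

Put $c:=f(\bm 0)-Q(f)$. By Eq.~\eqref{Q}, $c=\frac{d}{\lambda^2}f(\bm 0)-\frac{1}{2\lambda^2}S(f)$, so Eq.~\eqref{M} reads $M(f,\w)=f(\bm 0)-\frac cd\|\w\|_2^2$. Therefore
\begin{equation}\label{cv}
R=f+\frac cd\,H\,,\qquad H(\w)=\|\w\|_2^2-d\,.
\end{equation}
All the nodes and weights thus enter S-FS through the single number $c$.

\subsection{Statistical Properties}\label{sec:stat}

We state unbiasedness first and then the main theorem. Both the unbiasedness and the formula~\eqref{var} are due to \cite[Theorems~1 and~2]{liu}.

\begin{theorem}\label{thm:mean}
(Unbiasedness) If $\E|f(\w)|<\infty$, then $\E[\bar R]=\E[R]=\E[f]$.
\end{theorem}
\begin{proof}
Take expectations in Eq.~\eqref{cv} and use $\E[H]=0$.
\end{proof}

\noindent{\bf Remark:} S-FS is called a third-degree rule in \cite{liu}. Its exactness on cubic polynomials holds in the mean, by Theorem~\ref{thm:mean}, but not for each realization: $f(\w)=\bm e_1^\top\w$ gives $c=0$ and $R=f$.

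\begin{theorem}\label{thm:var}
(Exact variance) Let $f(\w)=\cos(\w^\top\bm z)$ with $\bm z\in\mathbb{R}^d$, and write $Q:=Q(f)$. Then $\V[\RFF]=(1-e^{-z^2})^2/(2D)$ and
\begin{equation}\label{var}
\V[\bar R]-\V[\RFF]=\frac{2}{Dd}\left(\Big[(1-Q)-\frac12z^2e^{-z^2/2}\Big]^2-\frac14z^4e^{-z^2}\right).
\end{equation}
If $\bm z\in\frac{2\pi}{\lambda}\mathbb Z^d$, the two estimators coincide. For every other $\bm z$,
\begin{equation}\label{cond}
\V[\bar R]<\V[\RFF]\quad\Longleftrightarrow\quad 1-Q<z^2e^{-z^2/2}\,.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\noindent{\bf Remark:} 1) In \cite{liu}, the implication ``$\Leftarrow$'' of Eq.~\eqref{cond} is stated without excluding the lattice. The exclusion is necessary. At a nonzero lattice point we have $1-Q=0<z^2e^{-z^2/2}$, yet $\bar R=\RFF$. Theorem~\ref{thm:var} gives the original conclusion at all other points.\\
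2) The proof explains the form of Eq.~\eqref{var}. By Eq.~\eqref{key} below, the best coefficient in Eq.~\eqref{cv} would be $-\frac12\E[\Delta f]=\frac12z^2e^{-z^2/2}$. S-FS replaces $\E[\Delta f]$ by $-2c=[S(f)-2df(\bm 0)]/\lambda^2$, the central-difference Laplacian at the origin. (This reading of Eq.~\eqref{Q} is familiar in nonlinear filtering \cite{norgaard}.) The squared bracket in Eq.~\eqref{var} is the cost of that replacement.

\subsection{Discussion on the Condition~\eqref{cond}}\label{sec:cond}

The condition depends on the direction of $\bm z$ as well as on its length. It can nevertheless be guaranteed by the length alone.

\begin{corollary}\label{cor:radius}
(Dimension-free radius) Let $\lambda=\sqrt3$ in Theorem~\ref{thm:var}. If $0<z\le\sqrt{2\ln2}$, equivalently $\frac12\le k(\bm x,\bm y)<1$, then $\V[\bar R]<\V[\RFF]$. No larger radius works for all $d$.
\end{corollary}
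\begin{proof}
See Appendix~\ref{app:radius}.
\end{proof}

The value $\sqrt{2\ln2}\approx1.1774$ is consistent with the numerical radii in \cite[Table~1]{liu}, which range from $1.208$ at $d=10$ to $1.1787$ at $d=200$.

\section{Relations to SSR}\label{sec:ssr}

Let $U_d\subset\mathbb{R}^d$ be the unit sphere, with surface measure $\tau$ and total area $|U_d|$. The third-degree stochastic spherical rule \cite{genzmonahan} draws a uniformly random orthogonal matrix $\bm O$ and estimates $\int_{U_d}s\,\mathrm d\tau$ by
\begin{equation*}
I_{\bm O}(s):=\frac{|U_d|}{2d}\sum_{j=1}^d\big[s(\bm O\bm e_j)+s(-\bm O\bm e_j)\big]\,.
\end{equation*}
Theorem~3 of \cite{liu} obtains this rule from D-FS by a random orthogonal projection onto the sphere, using a result of Jia, Xin and Cheng \cite{jia}. The polar decomposition behind that result can be applied directly.

\begin{theorem}\label{thm:proj}
(Projection) For an integrable $s:U_d\to\mathbb{R}$ and any orthogonal matrix $\bm O$, put $F(\w):=\frac{|U_d|}{d}\|\w\|_2^2\,s(\bm O\w/\|\w\|_2)$, with $F(\bm 0):=0$. Then $\E_{\w}[F]=\int_{U_d}s\,\mathrm d\tau$ and $Q(F)=I_{\bm O}(s)$. That is, D-FS applied to this Gaussian integral is the spherical rule.
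\end{theorem}
\begin{proof}
See Appendix~\ref{app:proj}.
\end{proof}

\section{Conclusion}

The third-degree S-FS rule is RFF with the control variate $\|\w\|_2^2-d$, whose coefficient is set by a finite-difference Laplacian. Its variance formula follows from one use of Stein's identity and the equation $\Delta f=-z^2f$. The resulting factored form gives the exact range of variance reduction and the dimension-free radius $\sqrt{2\ln2}$.

\appendices

\section{Statistical Guarantees}

We prove Stein's identity in the form needed, and then Theorem~\ref{thm:var} and its corollary.

\subsection{Proof of Theorem~\ref{thm:var}}\label{app:var}

\begin{lemma}\label{lem}
(Stein's identity \cite{stein}) If $g\in C^2(\mathbb{R}^d)$ and its derivatives of orders $0$, $1$ and $2$ grow at most polynomially, then $\E[Hg]=\E[\Delta g]$.
\end{lemma}
\begin{proof}
The density $p(\w)=(2\pi)^{-d/2}e^{-\|\w\|_2^2/2}$ satisfies $\partial_j^2p=(\omega_j^2-1)p$, so $\Delta p=Hp$. Integrating by parts twice gives $\int g\,\Delta p=\int p\,\Delta g$. The integrals converge and the boundary terms vanish by the Gaussian decay of $p$ and $\nabla p$.
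\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By Eq.~\eqref{cv}, $R$ and $f$ have the same mean, $R-f=\frac cdH$, and $\Delta(R+f)=2\Delta f+2c$. Independence of the samples and Lemma~\ref{lem}, applied to $g=R+f$ (a cosine plus a quadratic), give
\begin{equation}\label{key}
D\big(\V[\bar R]-\V[\RFF]\big)=\E[R^2-f^2]=\frac cd\,\E[H(R+f)]=\frac{2c}{d}\big(c+\E[\Delta f]\big)\,.
\end{equation}
Since $\Delta f=-z^2f$ and $\E[f]=e^{-z^2/2}$, the right-hand side is $\frac2d\,c\,(c-z^2e^{-z^2/2})$. As $c=1-Q$, completing the square gives Eq.~\eqref{var}.

For the sign, Eq.~\eqref{Q} gives
\begin{equation}\label{c}
c=\frac1{\lambda^2}\sum_{j=1}^d\big(1-\cos(\lambda z_j)\big)\,.
\end{equation}
On the lattice $\frac{2\pi}{\lambda}\mathbb Z^d$ we have $c=0$, so $R=f$. Elsewhere $c>0$, so $c\,(c-z^2e^{-z^2/2})<0$ exactly when $c<z^2e^{-z^2/2}$. This is Eq.~\eqref{cond}.

Finally, $2f^2=1+\cos(2\w^\top\bm z)$, so Eq.~\eqref{kernel} yields $D\,\V[\RFF]=\frac12(1+e^{-2z^2})-e^{-z^2}=\frac12(1-e^{-z^2})^2$.
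\end{proof}

\subsection{Proof of Corollary~\ref{cor:radius}}\label{app:radius}

\begin{proof}
Let $0<z\le\sqrt{2\ln2}$. Then $z<2\pi/\sqrt3$, so $\bm z$ is not a lattice point. Since $1-\cos t<t^2/2$ for $t\ne0$, Eq.~\eqref{c} gives $c<z^2/2\le z^2e^{-z^2/2}$, and Eq.~\eqref{cond} applies.

For sharpness, fix $r>\sqrt{2\ln2}$ and take $\bm z=(r/\sqrt d)(1,\dots,1)^\top$. As $d\to\infty$,
\begin{equation*}
c=\frac d3\Big(1-\cos\frac{\sqrt3\,r}{\sqrt d}\Big)\longrightarrow\frac{r^2}{2}>r^2e^{-r^2/2}\,.
\end{equation*}
By Eq.~\eqref{key}, $\V[\bar R]>\V[\RFF]$ for all large $d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:proj}}\label{app:proj}

\begin{proof}
By rotation invariance, $\bm O\w/\|\w\|_2$ is uniform on $U_d$ and independent of $\|\w\|_2$. Since $\E\|\w\|_2^2=d$, we get $\E_{\w}[F]=\int_{U_d}s\,\mathrm d\tau$. Substituting $F(\bm 0)=0$ and $F(\pm\lambda\bm e_j)=\frac{|U_d|}{d}\lambda^2s(\pm\bm O\bm e_j)$ into Eq.~\eqref{Q} gives $Q(F)=I_{\bm O}(s)$.
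\end{proof}

\end{document}
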